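# A TRANSFER PRINCIPLE FOR GENERALIZED REGRESSION ESTIMATORS WITH HIGH-DIMENSIONAL GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A model-assisted estimator of a population total should remain reliable when its working linear model is wrong. With many covariates, however, much less is known under misspecification than under the model. We consider independent and identically distributed units with normal covariates. The residual from the best linear predictor must have bounded kurtosis and, for most covariate values, a conditional density bounded below near zero; the response is otherwise arbitrary. We prove that the joint law of the sample mean and the sample covariance matrix is contiguous to its law under the Gaussian linear model, uniformly in the number of covariates and their covariance matrix. Hence, any statement about least squares, the Lasso, or another function of these statistics that holds with probability tending to one under that model also holds under misspecification. Under simple random sampling, a generalized regression estimator with a translation-invariant coefficient of this kind is therefore equivalent to its oracle version whenever the coefficient is consistent under the working model. For the Lasso with well-conditioned covariates, this relaxes the sparsity condition $s\log p=o(n^{1/2})$ to $s\log p=o(n)$, without sample splitting. For inconsistent coefficients satisfying a concentration condition, and a vanishing sampling fraction, a design-unbiased cross-fitted estimator has the same normal limit as under the working model, and its variance can be estimated consistently. The density condition can be met by adding noise to the responses used for fitting.

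*Key words and phrases:* Auxiliary information, contiguity, high dimension, Lasso, model-assisted, model misspecification, survey sampling, Wishart distribution.

## 1. Introduction

Survey organizations often know the population totals of many covariates. The generalized regression (GREG) estimator of Cassel, Särndal and Wretman (1976) uses these totals to correct the Horvitz–Thompson estimator through a fitted linear regression. Its appeal is that the regression is only a working model. When the number of covariates $p$ is fixed, it behaves like the oracle estimator that uses the best linear predictor, whether or not the regression function is linear.

Ta, Shao, Li and Wang (2020) asked how much of this survives when $p$ grows with the sample size $n$. For least squares in a correct model, they proved oracle equivalence when $p/n\to0$, and showed that it fails in general when $p/n$ has a positive limit. For the Lasso with $s$ relevant covariates, they proved oracle equivalence, also under misspecification, when $s\log p=o(n^{1/2})$. The behavior under a wrong model outside this very sparse regime was left open.

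Far more is known under the Gaussian linear model. There, any consistent regression adjustment computed from centered data is efficient (Wager et al. (2016)), and the errors of penalized estimators are known with sharp constants (Su and Candès (2016); Celentano, Montanari and Wei (2023)). These analyses use the independence of the errors and the covariates, which misspecification destroys. Without it, uncorrected adjustments have been studied under conditions such as $p=o(n^{1/2})$ (Zhang, Brown and Cai (2019); Lei and Ding (2021)) or $s\log p=o(n^{1/2})$ (Bloniarz et al. (2016)). Larger dimensions have been reached by sample splitting with a convergent fit (Wager et al. (2016); Su et al. (2023); An et al. (2026)), or by bias corrections that use the covariates of every unit (Lei and Ding (2021); Lu, Yang and Wang (2023)). Bouhadra and Dagdoug (2026) study variance estimation for the high-dimensional GREG estimator.

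We show that, for normal covariates, the high-probability theory under misspecification need not be developed one estimator at a time. Least squares, ridge regression, the Lasso, subset selection, and principal component regression use the data only through the sample mean and the sample covariance matrix. Under a fourth-moment condition and a mild density condition on the residual, our first result states that an event determined by these statistics has vanishing probability under the true model whenever it does under the Gaussian linear model. There is no condition on $p$, on sparsity, or on the eigenvalues of the covariance matrix. The regression function and the conditional variance may depend on all covariates. After a random rotation of the data, the conclusion extends to every statistical procedure.

We then return to the survey problem under simple random sampling. For the coefficient estimators just listed, consistency under the working model is enough for oracle equivalence under the true model. We also treat inconsistent coefficients whose errors concentrate, such as least squares with $p$ proportional to $n$. For small sampling fractions, we obtain the limiting variance of a cross-fitted estimator and valid confidence intervals under misspecification.

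The idea that nonlinearity acts as independent noise when the covariates are normal goes back to Brillinger (1983). The closest high-dimensional results that we know are those of Plan and Vershynin (2016) and Thrampoulidis, Abbasi and Hassibi (2015). They concern the estimation error of Lasso-type estimators when the response depends on one linear combination of the covariates. Theorem 1 below requires no such structure and covers all events at once.

Section 2 states the transfer principle, and Sections 3 and 4 apply it. The proofs, with the sources of the tools they use, are in the Supplementary Material that follows Section 5.

## 2. The Transfer Principle

Let $(x_i,y_i)$, for $i=1,2,\ldots$, be independent and identically distributed (i.i.d.), where $x_i$ is $p$-dimensional with mean $\mu_x$ and positive-definite covariance matrix $\Sigma$. Put $\beta=\Sigma^{-1}\mathrm{cov}(x_i,y_i)$ and write

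$$y_i=\mu+\beta^Tx_i+\epsilon_i,\qquad E(\epsilon_i)=0,\quad E(x_i\epsilon_i)=0,\quad E(\epsilon_i^2)=\sigma^2>0. \tag{2.1}$$

Equation (2.1) only defines the residual $\epsilon_i$, which contains the nonlinear part of the regression function. The *working model* has the same $\mu$, $\beta$, and covariate distribution, but $\epsilon_i$ is $N(0,\sigma^2)$ and independent of $x_i$. Probabilities under the true and working models are denoted by $\mathrm{pr}$ and $\mathrm{pr}_0$, respectively. The dimension and the distributions may change with $n$.

Let $\mathbf Z$ be the $n\times(p+1)$ matrix with rows $(x_i^T,y_i)$, and let $T_n$ consist of the sample mean and the sample covariance matrix of these rows.

**Theorem 1.** *Assume the following, for constants $\kappa<\infty$ and $c>0$:*

(A1) *$x_i$ is normally distributed.*

(A2) $E(\epsilon_i^4)\le\kappa\sigma^4$.

(A3) *For all values of $x_i$ outside a set of probability at most $10^{-5}$, the conditional distribution of $\epsilon_i/\sigma$ given $x_i$ dominates $c$ times the Lebesgue measure on $[-c,c]$.*

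*Then, for every $\eta>0$, there are $M$ and $n_0$, depending only on $(\eta,\kappa,c)$, such that the following hold for all $n\ge n_0$, all $p$, and all Borel sets $E$.*

(a) *The sample moments satisfy*

$$\mathrm{pr}(T_n\in E)\le M\,\mathrm{pr}_0(T_n\in E)+\eta. \tag{2.2}$$

(b) *If $O$ is independent of $\mathbf Z$ and uniformly distributed on the $n\times n$ orthogonal matrices that fix the vector of ones, then*

$$\mathrm{pr}(O\mathbf Z\in E)\le M\,\mathrm{pr}_0(\mathbf Z\in E)+\eta .$$

By (2.2), $\mathrm{pr}_0(T_n\in E_n)\to0$ implies $\mathrm{pr}(T_n\in E_n)\to0$; that is, the true law of $T_n$ is contiguous to the normal–Wishart law. Thus, rates and limits in probability, as well as selection consistency, carry over with their constants unchanged. Because $M$ does not depend on the parameters, so do statements that are uniform in $(\beta,\Sigma,\sigma)$. By part (b), an accuracy that some procedure attains with probability tending to one under the working model is also attainable under (A1)–(A3), with the same sample size.

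For example, let the variables have mean zero, $\Sigma=I_p$, $s/p\to0$, and $s\log p/n\to0$. Su and Candès (2016) showed that, for any $a>2$, a suitably tuned SLOPE estimator satisfies $\|\hat\beta-\beta\|_2^2\le a\sigma^2s\log(p/s)/n$ with probability tending to one under the working model, uniformly over $s$-sparse $\beta$. By Theorem 1, the same constant holds for every nonlinear or heteroscedastic response satisfying (A2)–(A3).

Assumption (A3) holds if $\epsilon_i=\epsilon_i'+\tau g_i$, where $g_i$ is standard normal and independent of $(x_i,\epsilon_i')$, and $\tau/\sigma\ge c_0>0$. Indeed, Markov's inequality gives $\mathrm{pr}(|\epsilon_i'|\le500\sigma\mid x_i)\ge1/2$ outside a set of probability $10^{-5}$. The conditional density of $\epsilon_i/\sigma$ on $[-1,1]$ is then bounded below by a constant depending only on $c_0$. The misspecified model M3 in the simulations of Ta et al. (2020) is of this form.

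For other study variables, including binary ones, we may replace $y_i$ with $y_i+\tau g_i$ when fitting the regression. Here, the $g_i$ are generated independently, $\tau$ is nonrandom, and $\tau/\sigma$ is bounded away from zero but may be small. We call this *jittering*. It leaves $\beta$ unchanged, preserves (A2) with constant $\max(\kappa,3)$, and ensures (A3).

None of the three assumptions can simply be dropped. If $y_i$ is binary, its sample mean lies in a set of $\mathrm{pr}_0$-probability zero. For a fixed distribution with $E(\epsilon_i^4)=\infty$, the variable $n^{-1/2}\sum_i(\epsilon_i^2-\sigma^2)$ is bounded in probability only under the working model. Finally, suppose that the components $x_{ij}$ are i.i.d., standardized, and sub-Gaussian, with fourth moment $m_4\ne3$. As $p\to\infty$, the average over $j$ of $n^{-1}\{\sum_i(x_{ij}^2-1)\}^2$ tends to $m_4-1$, whereas its limit under the normal–Wishart law is two.

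## 3. The Generalized Regression Estimator Under Misspecification

Let a population $U$ consist of $N$ units generated as in Section 2, with totals $Y=\sum_{i\in U}y_i$ and $X=\sum_{i\in U}x_i$. We observe $X$ and a simple random sample $S$ of size $n$, drawn without replacement, with $n\to\infty$ and $N-n\to\infty$. Probabilities refer to both the generation of the population and the sampling, and $\kappa$ and $c$ do not depend on $n$.

The Horvitz–Thompson estimators $\hat Y_{\rm ht}$ and $\hat X_{\rm ht}$ are $N$ times the sample means. The GREG estimator and its oracle version are

$$\hat Y_{\rm gr}=\hat Y_{\rm ht}+\hat\beta^T(X-\hat X_{\rm ht}),\qquad \hat Y^*_{\rm gr}=\hat Y_{\rm ht}+\beta^T(X-\hat X_{\rm ht}).$$

The variance of $\hat Y^*_{\rm gr}-Y$ is $V=\sigma^2N(N-n)/n$. We measure the error of $\hat\beta$ by

$$\Delta=\Sigma^{1/2}(\beta-\hat\beta)/\sigma. \tag{3.1}$$

Suppose that $S$ is divided at random into a fixed number $H\ge1$ of groups whose sizes tend to infinity. We call $\hat\beta$ *moment-based* if it is a possibly randomized function of the group means and group covariance matrices, and is unchanged when a constant vector is added to every $(x_i,y_i)$. The estimators listed in Section 1, fitted with an intercept, are moment-based with $H=1$. Taking $H=10$ covers the Lasso tuned by ten-fold cross-validation.

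**Theorem 2.** *Assume* (A1)–(A2). *Let $\hat\beta$ be moment-based, and suppose that* (A3) *holds or that $\hat\beta$ is computed from jittered responses.*

(i) *If $\|\Delta\|_2=O_p(r_n)$ under the working model, then under the true model, $\|\Delta\|_2=O_p(r_n)$ and*

$$\hat Y_{\rm gr}-Y=\hat Y^*_{\rm gr}-Y+O_p(r_n)V^{1/2}. \tag{3.2}$$

*The same holds with $o_p$ in place of $O_p$.*

(ii) *If $\|\Delta\|_2=o_p(1)$ under the working model, then $(\hat Y_{\rm gr}-Y)/V^{1/2}\to N(0,1)$ in distribution under the true model.*

Under the working model, the remainder in (3.2) is exactly $\|\Delta\|_2V^{1/2}$ times an independent standard normal variable. The consistency condition in (ii) is therefore necessary for oracle equivalence even when the model is correct.

We illustrate the theorem under (A3). For least squares under the working model, $\|\Delta\|_2^2$ is a ratio of independent $\chi^2_p$ and $\chi^2_{n-p}$ variables. Hence, (3.2) holds with $r_n=(p/n)^{1/2}$ if $\limsup p/n<1$. This is the rate that Ta et al. (2020) obtained for a correct model.

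Next, let $\hat\beta$ minimize $(2n)^{-1}\sum_{i\in S}\{y_i-\bar y-b^T(x_i-\bar x)\}^2+\lambda\|b\|_1$, with $\lambda=8\sigma(\log p/n)^{1/2}$. Suppose that $\beta$ has $s$ nonzero components, the diagonal entries of $\Sigma$ are at most one, and its smallest eigenvalue is bounded away from zero. If $p\to\infty$ and $s\log p/n\to0$, then $\|\Delta\|_2=O_p\{(s\log p/n)^{1/2}\}$ under the working model (Bickel, Ritov and Tsybakov (2009); Raskutti, Wainwright and Yu (2010)). Therefore, under misspecification,

$$\hat Y_{\rm gr}-Y=\hat Y^*_{\rm gr}-Y+O_p\{(s\log p/n)^{1/2}\}V^{1/2}.$$

The corresponding factor in Ta et al. (2020), who allow sub-Gaussian covariates and more general designs, is $s\log p/n^{1/2}$.

## 4. Inconsistent Coefficients and Variance Estimation

When $\|\Delta\|_2$ is bounded in probability but does not vanish, Theorem 2 shows that $\hat Y_{\rm gr}-Y$ is still of order $V^{1/2}$. It does not give the limiting distribution, because contiguity does not preserve limiting distributions. We recover the working-model limit by cross-fitting.

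Let $n=Hm$ with $H\ge2$ fixed, and divide $S$ at random into groups $S_1,\ldots,S_H$ of size $m$. Let $C_k$ be the sample covariance matrix of $(x_i,y_i)$ in $S_k$, centered at the mean of that group. Compute $\hat\beta_k$ from $(C_l:l\ne k)$, using the same, possibly randomized, rule for each $k$. Following Mickey (1959), put

$$\hat Y_k=\sum_{i\in S\setminus S_k}y_i+\hat\beta_k^T\Big(X-\sum_{i\in S\setminus S_k}x_i\Big)+\frac{N-n+m}{m}\sum_{i\in S_k}(y_i-\hat\beta_k^Tx_i); \tag{4.1}$$

see also Sanguiao Sande and Zhang (2021). With $s_k^2$ denoting the sample variance of $y_i-\hat\beta_k^Tx_i$ in $S_k$, define

$$\hat Y_{\rm cf}=\frac1H\sum_{k=1}^H\hat Y_k,\qquad v=\frac{N(N-n)}{nH}\sum_{k=1}^Hs_k^2 .$$

The only auxiliary information needed is $X$. Let $\Delta_k$ be defined by (3.1) with $\hat\beta=\hat\beta_k$.

**Theorem 3.** (i) *For every finite population, and conditionally on any auxiliary randomization, $\hat Y_{\rm cf}$ is design-unbiased for $Y$.*

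(ii) *Assume* (A1)–(A2) *and $n/N\to0$. Suppose that* (A3) *holds or that the $C_k$ are computed from jittered responses. Assume also the following:*

(A4) *There are bounded nonrandom sequences of numbers $\theta_n\ge0$ and vectors $\delta_n$ such that, under the working model, $\|\Delta_1\|_2^2-\theta_n=o_p(1)$ and $h_n^T(\Delta_1-\delta_n)=o_p(1)$ for every nonrandom sequence of unit vectors $h_n$.*

*Then, under the true model,*

$$\frac{\hat Y_{\rm cf}-Y}{\{(1+\theta_n)V\}^{1/2}}\to N(0,1)\ \text{ in distribution},\qquad \frac{v}{(1+\theta_n)V}\to1\ \text{ in probability}.$$

Assumption (A4) has to be checked only in the Gaussian linear model, and it does not require $\hat\beta_k$ to converge in norm. Consider least squares based on the pooled matrices $(C_l:l\neq k)$, without jittering, and put $n'=(H-1)(m-1)$. Under the working model, $\Delta_1$ is spherically symmetric and $\|\Delta_1\|_2^2$ is a ratio of independent $\chi_p^2$ and $\chi^2_{n'-p+1}$ variables. If $\limsup p/n'<1$, then (A4) holds with $\delta_n=0$ and $\theta_n=p/(n'-p)$. For the Lasso, concentration results of this type are given by Celentano, Montanari and Wei (2023).

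Theorem 3 gives a definite comparison with the Horvitz–Thompson estimator under a wrong model. With $R^2=1-\sigma^2/\mathrm{var}(y_i)$, the ratio of the asymptotic variance of $\hat Y_{\rm cf}$ to that of $\hat Y_{\rm ht}$ is $(1+\theta_n)(1-R^2)$. For least squares, this ratio is below one exactly when $R^2>p/n'$. In either case, $\hat Y_{\rm cf}\pm1.96\,v^{1/2}$ has limiting coverage 95%.

## 5. Discussion

For normal covariates, and under (A2)–(A3), the sample mean and covariance matrix cannot consistently distinguish the true model from the Gaussian linear model, however many covariates there are. This is why estimators built from these statistics keep their high-probability guarantees under misspecification.

The results have limits. Our proof does not give explicit values of $M$ and $n_0$, and we make no finite-sample or numerical claims. Expectations do not transfer without a separate uniform integrability argument. The two laws in Theorem 1 need not merge in total variation, as the limiting variance of $n^{-1/2}\sum_i\epsilon_i^2$ shows. Apart from Theorem 3(i), the results rely on a super-population with normal covariates. Unequal-probability designs remain open, because a weighted covariance matrix does not have the rotation invariance used in the proof.

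## Supplementary Material

### S1. Notation and two lemmas

Put $z_i=(\xi_i,u_i)$, where $\xi_i=\Sigma^{-1/2}(x_i-\mu_x)$ and $u_i=\epsilon_i/\sigma$. Let $P$ be the true law of $z_i$ and $G$ the standard normal law on $R^{p+1}$. These laws have the same moments up to order two, and $\xi$ is standard normal under both. The change of variables is affine, invertible, and common to both models, so we may take $T_n=\sum_{i=1}^n(z_i,z_iz_i^T)$.

For finite signed measures $\nu_1,\ldots,\nu_k$ on $R^{p+1}$, let $\nu_1\cdots\nu_k$ denote the image of $\nu_1\otimes\cdots\otimes\nu_k$ under $T_k$. It is the convolution of the images of the factors. The product is therefore commutative and multilinear, and the total variation norm $\|\cdot\|$ is submultiplicative. The two laws of $T_n$ are $P^n$ and $G^n$.

Suppose that $F$ is a probability measure and $\|\nu_jF^{B-1}\|\le K_j/B$ for all integers $B\ge1$ and $j=1,\ldots,k$. Any $n\ge k$ is a sum of $k$ integers that are each at least $n/(2k)$. Grouping the factors accordingly gives

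$$\|\nu_1\cdots\nu_kF^{n-k}\|\le\prod_{j=1}^k\frac{2kK_j}{n}. \tag{S.1}$$

This splitting is the device that proves analyticity of operator semigroups (Yosida (1958)). We combine it with the expansion of convolution powers of Bergström (1951) and the extraction of a smooth component, as in Prokhorov (1952). The dimension-free input is Lemma 1.

We use the following facts (Janson (1997, Chaps. 4–5)). Let $h=\sum_dh_d$ be the decomposition of $h\in L^2(G)$ by Hermite degree. If $z$ and $z'$ are jointly normal, each with law $G$, and have cross-covariance $\rho I$, then $E\{h(z)h(z')\}=\sum_d\rho^d\|h_d\|_2^2$. By hypercontractivity, this is at most $\|h\|_{1+\rho}^2$ for $\rho\ge0$, and $\|q\|_4\le3\|q\|_2$ for polynomials $q$ of degree at most two. Below, $C$ denotes an absolute constant and $C_\Lambda$ a constant depending only on $\Lambda$.

**Lemma 1.** (a) *If $h\in L^2(G)$ is orthogonal to all polynomials of degree at most two, then $\|(hG)G^{B-1}\|\le2\|h\|_2/B$ for all $B\ge1$.*

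(b) *Let $D$ be the difference of two probability laws of $(\xi,u)$ with the same moments up to order two. Suppose that, under each law, $\xi$ is standard normal and $E(u^4)\le\kappa$, where $\kappa\ge1$. For $B\ge6$ and $\Lambda\ge1$,*

$$DG^{B-1}=fG^B+\mathcal R,\qquad \|f\|_{L^2(G^B)}\le\frac{C_\Lambda\kappa}{B},\qquad\|\mathcal R\|\le\frac{C\kappa}{\Lambda^{1/2}B},$$

*where $fG^B$ is the measure with density $f$ with respect to $G^B$. Moreover, $\|DG^{B-1}\|\le C\kappa/B$ for all $B\ge1$.*

**Proof.** (a) The case $B=1$ is trivial, so let $B\ge2$. For any $h\in L^2(G)$, the density of $(hG)G^{B-1}$ with respect to $G^B$ is $E\{h(z_1)\mid T_B\}$, computed for standard normal rows. The statistic $T_B$ is invariant when the data matrix is multiplied on the left by an orthogonal matrix that fixes the vector of ones. Thus, the $L^2$ norm of this density is at most that of the average of $h(z_1)$ over this group. Writing the square of the average with two independent rotations gives

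$$\|E\{h(z_1)\mid T_B\}\|_2^2\le\sum_d\|h_d\|_2^2\,E(\rho^d). \tag{S.2}$$

Here, $\rho$ is the inner product of the first rows of the two rotations. Therefore, $\rho=B^{-1}+(1-B^{-1})\rho'$, where $\rho'$ is one coordinate of a uniform unit vector in $R^{B-1}$. Since $\rho'$ is symmetric, with $E(\rho'^2)=1/(B-1)$ and $E(\rho'^4)=3/(B^2-1)$, we have

$$E(\rho)=E(\rho^2)=\frac1B,\qquad 0\le E(\rho^3)\le\frac3{B^2},\qquad E(\rho^4)\le\frac3{B^2}. \tag{S.3}$$

Because $|\rho|\le1$, it follows that $|E(\rho^d)|\le3/B^2$ for all $d\ge3$, which proves (a).

(b) Split either law into its restrictions to $\{|u|\le1\}$ and $\{2^{k-1}<|u|\le2^k\}$, for $k\ge1$. Let $\nu$ be one of these pieces, $a\in\{1,2,4,\ldots\}$ its upper bound on $|u|$, and $b=\max(\|\nu\|,a^{-5})$. Summing over the pieces,

$$\sum a^4b\le C\kappa. \tag{S.4}$$

Let $h_d$ be the element of the $d$th Hermite space such that $\int qh_d\,dG=\int q\,d\nu$ for every $q$ in that space. Put $c_d=\|h_d\|_2^2$ and

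$$\nu^\sharp=\nu-(h_0+h_1+h_2)G .$$

The two laws have the same moments up to order two. Hence, $D$ is the difference of the two sums $\sum\nu^\sharp$, which converge in total variation.

We first bound the $c_d$. For $0\le r<1$, let $K_r(z,z')$ be the density, with respect to $G\otimes G$, of a standard normal pair with cross-covariance $rI$. It factors into a part for $\xi$ and a part for $u$. For $|u|,|u'|\le a$, the latter is

$$(1-r^2)^{-1/2}\exp\Big\{\frac{2ruu'-r^2(u^2+u'^2)}{2(1-r^2)}\Big\}\le(1-r^2)^{-1/2}e^{ra^2}.$$

The $\xi$-marginal of $\nu$ has a density with respect to the standard normal law that takes values in $[0,1]$ and has mean at most $b$. By hypercontractivity, the part for $\xi$ integrates to at most $b^{2/(1+r)}\le b^2a^{10r}\le b^2e^{5ra^2}$.

Let $U_r\nu$ be the image of $\nu\otimes G$ under $(z,g)\mapsto rz+(1-r^2)^{1/2}g$. By the semigroup property of $K_r$, the density of $U_{\sqrt r}\nu$ has squared $L^2(G)$ norm $\iint K_r\,d\nu\,d\nu$. Its Hermite components are $r^{d/2}h_d$. Thus,

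$$\sum_dc_dr^d\le b^2(1-r^2)^{-1/2}e^{6ra^2}. \tag{S.5}$$

Taking $r=r_0=1/(2a^2)$ gives $c_d\le Cb^2(2a^2)^d$. We also have, for all $0\le r<1$,

$$\sum_{d\ge4}c_dr^d\le Cb^2a^8r^4(1-r^2)^{-1/2}e^{6ra^2}. \tag{S.6}$$

For $r\le r_0$, this follows from $r^d\le(r/r_0)^4r_0^d$ and (S.5) at $r_0$. For $r>r_0$, it follows from (S.5) and $(r/r_0)^4>1$.

Suppose first that $a^4\le\Lambda B$. The variables $B^{1/2}\rho$ are sub-Gaussian uniformly in $B$. In addition, $1-\rho^2\ge(1-\rho'^2)/4$ and $E\{(1-\rho'^2)^{-1}\}=(B-3)/(B-4)\le3/2$. The Cauchy–Schwarz inequality gives

$$E\big[\rho^4(1-\rho^2)^{-1/2}\exp\{6|\rho|(\Lambda B)^{1/2}\}\big]\le C_\Lambda/B^2 .$$

Using (S.3) for $d=3$ and (S.6) with $r=|\rho|$ for $d\ge4$, we obtain

$$\sum_{d\ge3}c_d|E(\rho^d)|\le(C_\Lambda a^4b/B)^2.$$

Apply (S.2) to $U_r\nu^\sharp$, whose density is $\sum_{d\ge3}r^dh_d$, and let $r\uparrow1$. For every bounded continuous $\varphi$, this yields

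$$\Big|\int\varphi\,d(\nu^\sharp G^{B-1})\Big|\le\frac{C_\Lambda a^4b}{B}\,\|\varphi\|_{L^2(G^B)}.$$

Hence, $\nu^\sharp G^{B-1}$ has a density with $L^2(G^B)$ norm at most $C_\Lambda a^4b/B$.

If instead $a^4>\Lambda B$, apply (S.2) and (S.3) to $h_0+h_1+h_2$. This gives

$$\|\nu^\sharp G^{B-1}\|\le b+\Big(c_0+\frac{c_1+c_2}B\Big)^{1/2}\le Cb\Big(1+\frac{a^2}{B^{1/2}}\Big)\le\frac{Ca^4b}{\Lambda^{1/2}B}.$$

Summing the two kinds of pieces separately and using (S.4) proves the decomposition. The final assertion follows by taking $\Lambda=1$ when $B\ge6$, and from $\|D\|\le2$ otherwise. $\square$

**Lemma 2.** *If $G(A^c)\le10^{-4}$, there is a function $\ell$ with $0\le\ell\le2\cdot1_A$ such that $\|\ell-1\|_2\le0.03$ and $\ell-1$ is orthogonal in $L^2(G)$ to all polynomials of degree at most two.*

**Proof.** Let $\Pi$ be the orthogonal projection onto these polynomials, and let $\psi(t)=\max\{-1,\min(t,1)\}$. For such a polynomial $q$ with $\|q\|_2\le0.02$, put

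$$\ell_q=1_A\{1+\psi(q)\},\qquad\Psi(q)=\Pi(1+q-\ell_q).$$

The difference $(q-\ell_q)-(q'-\ell_{q'})$ is bounded in absolute value by $|q-q'|$, and vanishes on $A\cap\{|q|\le1,|q'|\le1\}$. The complement of this set has measure at most $10^{-4}+2(0.06)^4<2\times10^{-4}$. By Hölder's inequality and hypercontractivity,

$$\|\Psi(q)-\Psi(q')\|_2\le3(2\times10^{-4})^{1/4}\|q-q'\|_2\le\tfrac12\|q-q'\|_2 .$$

Since $\|\Psi(0)\|_2\le0.01$, the map $\Psi$ is a contraction of the ball of radius $0.02$ into itself. At its fixed point, $\Pi\ell_q=1$ and $\|\ell_q-1\|_2\le0.01+0.02$. $\square$

### S2. Proof of Theorem 1

We may assume that $\kappa\ge3$ and $c\le0.2$. Put $D=P-G$ and $P_t=G+tD$.

*Step 1: a bound along the whole path.* We show that there is $L$, depending only on $(\kappa,c)$, such that

$$\|DP_t^{B-1}\|\le L/B\qquad\text{for all }B\ge1,\ 0\le t\le1. \tag{S.7}$$

Let $\Gamma$ be the law under which $\xi$ is standard normal and $u$ is independently $N(0,c^2/25)$. Let $A$ be the product of the nonexceptional set of $\xi$ in (A3) and $[-c,c]$. Then, $\Gamma(A^c)\le10^{-4}$.

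Rescaling $u$ by $5/c$ turns $\Gamma$ into $G$ and acts bijectively on $T_B$. Lemmas 1 and 2 therefore give a probability measure $Q=\ell\Gamma$, with $\ell\le2\cdot1_A$, and a constant $K=C\kappa/c^4$ such that

$$\|(Q-\Gamma)\Gamma^{B-1}\|\le0.06/B,\qquad\|D\Gamma^{B-1}\|\le K/B\qquad(B\ge1).$$

Expand $Q^{B-1}=\{\Gamma+(Q-\Gamma)\}^{B-1}$ and apply (S.1). Since $(i+1)^{i+1}/i!\le(i+1)e^{i+1}$,

$$\|DQ^{B-1}\|\le\sum_{i=0}^{B-1}\frac{B^i}{i!}K(0.06)^i\Big\{\frac{2(i+1)}B\Big\}^{i+1}\le\frac{2eK}B\sum_{i\ge0}(i+1)(0.12e)^i\le\frac{CK}B .$$

With respect to the product of the standard normal law for $\xi$ and the Lebesgue measure for $u$, both $P$ and $G$ dominate the density $c1_A$. The density of $Q$ is at most $(4/c)1_A$. Hence, $P_t=\alpha Q+(1-\alpha)Q_t$, with $\alpha=c^2/4$ and $Q_t$ a probability measure. If $I$ is binomial with parameters $(B-1,\alpha)$, then

$$\|DP_t^{B-1}\|\le E\Big(\frac{CK}{I+1}\Big)\le\frac{CK}{\alpha B},$$

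which proves (S.7).

*Step 2: a bounded family of analytic functions.* Suppose that part (a) fails for some $\eta$. Then, along a sequence $n\to\infty$, there are dimensions $p$, laws $P$ satisfying the assumptions, and sets $E_n$ with $G^n(E_n)\to0$ and $P^n(E_n)>\eta$. Define the polynomial

$$F_n(\omega)=(G+\omega D)^n(E_n),\qquad\omega\in\mathbb C .$$

Its $j$th Taylor coefficient at $t\in[0,1]$ is $\binom nj(D^jP_t^{n-j})(E_n)$. By (S.1) and (S.7), for $1\le j\le n$ the modulus of this coefficient is at most

$$(en/j)^j(2jL/n)^j=(2eL)^j.$$

Thus, $|F_n|\le2$ on the connected open set $\Omega$ of points at distance less than $1/(4eL)$ from $[0,1]$.

*Step 3: the coefficients at the origin vanish.* Fix $j\ge1$ and $\Lambda\ge1$. For $n\ge12j$, write $n=B_1+\cdots+B_j$ with every $B_k\ge n/(2j)$. Then, $D^jG^{n-j}$ is the convolution of the measures $DG^{B_k-1}=f_kG^{B_k}+\mathcal R_k$ from Lemma 1(b).

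The convolution of the $f_kG^{B_k}$ has a density with respect to $G^n$ that is a conditional expectation of $f_1\otimes\cdots\otimes f_j$. Its $L^2$ norm is therefore at most $(2jC_\Lambda\kappa/n)^j$. Each $DG^{B_k-1}$, and hence each $f_kG^{B_k}$, has total variation norm at most $Cj\kappa/n$. By telescoping, the two convolutions differ in norm by at most $j\Lambda^{-1/2}(Cj\kappa/n)^j$. Consequently,

$$\binom nj\big|(D^jG^{n-j})(E_n)\big|\le(2jC_\Lambda\kappa)^j\{G^n(E_n)\}^{1/2}+j\Lambda^{-1/2}(Cj\kappa)^j .$$

Let $n\to\infty$ and then $\Lambda\to\infty$. Together with $F_n(0)=G^n(E_n)\to0$, this shows that every Taylor coefficient of $F_n$ at the origin tends to zero.

*Step 4: conclusion.* By Montel's theorem, a subsequence of $F_n$ converges locally uniformly on $\Omega$ to an analytic function. By Step 3, all derivatives of the limit vanish at the origin, so the limit is zero on $\Omega$. This contradicts $F_n(1)=P^n(E_n)>\eta$ and proves (a).

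Integrating (2.2) over level sets extends it to expectations of functions of $T_n$ with values in $[0,1]$. Two data matrices with the same $T_n$ differ by an orthogonal matrix that fixes the vector of ones. Thus, the conditional probability of $\{O\mathbf Z\in E\}$ given $\mathbf Z$ is such a function. Under the working model, $O\mathbf Z$ has the same law as $\mathbf Z$. This proves (b). $\square$

We record one consequence. By (2.2), $P^n$ is the sum of a positive measure bounded by $MG^n$ and a positive measure of mass at most $\eta$. Consider an event determined by the sample moments of $H$ independent groups of sizes at least $n_0$, together with an independent variable having the same law under both models. Taking products gives

$$\mathrm{pr}(\text{event})\le M^H\,\mathrm{pr}_0(\text{event})+H\eta. \tag{S.8}$$

### S3. Proof of Theorem 2

Let $\bar x_S$ and $\bar x_{U\setminus S}$ be the means over the sampled and nonsampled units. Then, $X-\hat X_{\rm ht}=(N-n)(\bar x_{U\setminus S}-\bar x_S)$ is $N(0,V\Sigma/\sigma^2)$.

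By translation invariance, $\hat\beta$ depends on the data only through the deviations from the sample mean. Under the working model, it is therefore independent of $X-\hat X_{\rm ht}$, as observed by Wager et al. (2016). Hence, under that model, $(\hat Y_{\rm gr}-\hat Y_{\rm gr}^*)/V^{1/2}$ is conditionally $N(0,\|\Delta\|_2^2)$ given $\hat\beta$, and so is $O_p(r_n)$, or $o_p(r_n)$, whenever $\|\Delta\|_2$ is.

Both quantities are functions of the group moments, the randomization of the rule, and $\bar x_{U\setminus S}$. The last two are independent of the sample and have the same law under both models. Part (i) now follows from (S.8), applied to the jittered data if jittering is used.

Finally, $\hat Y^*_{\rm gr}-Y=(N-n)(\bar\epsilon_S-\bar\epsilon_{U\setminus S})$. After division by $V^{1/2}$, this is asymptotically standard normal by (A2) and Lyapunov's theorem, which proves (ii). $\square$

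### S4. Proof of Theorem 3

(i) Fix the population and the auxiliary randomization, with any jitter attached to the population units. Given the other groups, $\hat\beta_k$ is fixed and $S_k$ is a simple random sample of size $m$ from the remaining $N-n+m$ units. The last term in (4.1) is then unbiased for the total of $y_i-\hat\beta_k^Tx_i$ over these units. Thus, each $\hat Y_k$ has mean $Y$.

(ii) By (S.8), the convergences in (A4) hold for every $\Delta_k$ under the true model. Given $\hat\beta_k$, the residuals in $S_k$ are i.i.d., with variance $\sigma^2(1+\|\Delta_k\|_2^2)$ and uniformly bounded kurtosis. Chebyshev's inequality gives $s_k^2/\sigma^2=1+\theta_n+o_p(1)$, which proves the assertion about $v$.

Put $\zeta_k=m^{-1/2}\sum_{i\in S_k}\xi_i$ and $w_k=m^{-1/2}\sum_{i\in S_k}u_i$, using the original responses. The error $\hat Y_k-Y$ is $N-n$ times the difference between the means of $y_i-\hat\beta_k^Tx_i$ over $S_k$ and over $U\setminus S$. The nonsampled units are independent of the sample and $n/N\to0$, so

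$$\frac{\hat Y_{\rm cf}-Y}{V^{1/2}}=Z_n+o_p(1),\qquad Z_n=H^{-1/2}\sum_{k=1}^H(w_k+\Delta_k^T\zeta_k).$$

Under the true model, $\zeta_k$ may depend on $C_k$, and hence on $\Delta_l$ for $l\ne k$. We confine this dependence to a subspace of bounded dimension by an entropy increment argument of the kind used by Tao (2006).

Fix $\eta\in(0,1/2)$. Because $w_k$ has mean zero and variance one, it has a rounded version $\tilde w_k$, taking at most $J=J(\eta)$ values, with $\mathrm{pr}(|w_k-\tilde w_k|>\eta)\le\eta$. Put $\Upsilon_k=(C_k,\tilde w_k)$.

Under the working model, $\zeta_k$ is $N(0,I_p)$ and independent of $C_k$. Apply the decomposition preceding (S.8) to the law of $(\zeta_k,C_k)$, discard the part of mass at most $\eta$, and renormalize. For large $n$, the true law of $(\zeta_k,\Upsilon_k)$ is then within total variation distance $\eta$ of a probability measure

$$\nu\le2MJ\,\{N(0,I_p)\otimes\pi\}.$$

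Here, $\pi$ is the product of the working-model law of $C_k$ and the uniform law on the $J$ rounded values.

For a subspace $W\subset R^p$, let a subscript $W$ denote orthogonal projection onto $W$. Let $\Phi(W)$ be the Kullback–Leibler divergence of the law of $(\zeta_W,\Upsilon)$ under $\nu$ from its law under $N(0,I_p)\otimes\pi$. Then, $0\le\Phi(W)\le\log(2MJ)$. Starting from $\{0\}$, adjoin a unit vector orthogonal to $W$ whenever this raises $\Phi$ by more than $\eta^2$. The process ends at a nonrandom $W$ of dimension at most $\eta^{-2}\log(2MJ)$.

By the chain rule, the increase due to a unit vector $h\perp W$ is the divergence of the $\nu$-law of $(h^T\zeta,\zeta_W,\Upsilon)$ from the product of $N(0,1)$ and the $\nu$-law of $(\zeta_W,\Upsilon)$. Applying Pinsker's inequality and returning to the true law gives

$$E\,d_{\rm TV}\{\mathcal L(h^T\zeta_k\mid\zeta_{k,W},\Upsilon_k),\,N(0,1)\}\le3\eta \tag{S.9}$$

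for every nonrandom unit vector $h\perp W$.

Write $\Delta_k=\Delta_{k,W}+a_kh_k$, where $a_k\ge0$ and $h_k\perp W$ is a unit vector. If $W=R^p$, the terms involving $h_k$ are omitted. Let $\mathcal F$ be generated by all $(\zeta_{k,W},\Upsilon_k)$ and the randomization of the rule. Given $\mathcal F$, the $h_k$ are fixed and the variables $h_k^T\zeta_k$ are independent. Because $h_k$ is independent of group $k$, (S.9) remains true with $h=h_k$. At a cost of $3H\eta$ in total variation, we may therefore replace the $h_k^T\zeta_k$ by i.i.d. standard normal variables $\chi_k$, independent of the data, in any expression whose other terms are $\mathcal F$-measurable.

Since the dimension of $W$ is bounded, (A4) gives $\|\Delta_{k,W}-\delta_{n,W}\|_2=o_p(1)$ and $a_k-\bar a_n=o_p(1)$, where

$$\bar a_n^2=\max(\theta_n-\|\delta_{n,W}\|_2^2,\,0)=\theta_n-\|\delta_{n,W}\|_2^2+o(1).$$

In $Z_n$, make these substitutions and replace $w_k$ with $\tilde w_k$. Then replace $h_k^T\zeta_k$ with $\chi_k$, and restore $w_k$. The Lévy distance between the laws of $Z_n$ and

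$$H^{-1/2}\sum_{k=1}^H\big(w_k+\delta_{n,W}^T\zeta_k+\bar a_n\chi_k\big)$$

is thus at most $CH\eta+o(1)$.

The last variable is $n^{-1/2}\sum_{i\in S}(u_i+\delta_{n,W}^T\xi_i)$ plus an independent $N(0,\bar a_n^2)$ variable. Its variance is $1+\|\delta_{n,W}\|_2^2+\bar a_n^2=1+\theta_n+o(1)$, and it is asymptotically normal by Lyapunov's theorem. Letting $\eta\to0$ completes the proof. $\square$
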